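\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\seal}{\mathsf{S}}
\newcommand{\broken}{\mathsf{B}}
\newcommand{\reset}{\mathsf{R}}
\newcommand{\blank}{\mathsf{o}}
\newcommand{\msg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Independence of Deduction and Static Equivalence\\
in Convergent Factor-Erasing Semi-Thue Systems}
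\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic protocol analysis describes an attacker's knowledge in two ways: deduction asks which messages can be computed, and static equivalence asks which observations can be told apart. Abadi and Cortier reduced deduction to static equivalence by adding a free function symbol, and asked whether this symbol is needed.
We show that it is needed even when all symbols are unary and each rule only deletes a factor of a word. We construct a finite convergent factor-erasing semi-Thue system for which static equivalence is decidable in quadratic time and deduction is undecidable. For a subset of its rules, deduction is decidable and static equivalence is undecidable. Neither separation occurs for finite convergent monadic, prefix-erasing or suffix-erasing systems, where both problems are decidable.
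We then refute the conjecture of Damanik and Tiu that deduction is decidable for convergent variable-lifting and subterm-lifting systems. For finite convergent left-linear systems of either kind, deduction is decidable if the erased context starts at depth at most one, and can be undecidable if it starts at depth at most two.
\end{abstract}

\section{Introduction}

In the symbolic model of cryptography, an attacker observes a collection of terms, called a frame, and applies public operations to them modulo an equational theory. Secrecy of a key is expressed by \emph{deduction}: the attacker should be unable to compute the key. Properties such as privacy of a vote are expressed by \emph{static equivalence} \cite{AF}: no equality test should distinguish two frames. Both problems are undecidable in general, and they are usually studied together.

Static equivalence is commonly regarded as the harder problem. Abadi and Cortier \cite{AC} proved that deduction modulo a theory reduces to static equivalence modulo the same theory extended by one free unary symbol. The symbol acts as a hash function: the attacker recognises the hash of a term exactly when the term is deducible. They left open whether a reduction always exists without changing the signature.

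Damanik and Tiu \cite{DT} recently proposed to look for the sources of decidability in a minimal setting, where all symbols are unary and all rules erase. Deduction then becomes right divisibility in a semi-Thue system (STS). They proved it decidable for finite convergent systems that erase prefixes, and for those that erase suffixes. They conjectured undecidability for systems that erase arbitrary factors, and decidability for two classes of term rewriting systems (TRSs), called variable-lifting and subterm-lifting. They also asked about static equivalence for each class of STSs.

In this paper, we show that their minimal setting already separates the two knowledge problems in both directions. The main idea is to make messages \emph{tamper-evident}. The attacker may open a sealed message and inspect it, which makes static equivalence easy. However, opening leaves a mark that cannot be removed. To deduce an unmarked target, the attacker must work through the intact seal, and this is as hard as an arbitrary word problem.

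\medskip\noindent{\bf Contributions.}
Our main result is a fixed finite convergent factor-erasing STS $S_1$ whose static equivalence problem is decidable in quadratic time and whose deduction problem is r.e.-complete (Theorems~\ref{thm:ded} and~\ref{thm:se}). The question of Abadi and Cortier thus has a negative answer within this class, and the conjecture of \cite{DT} on factor-erasing systems holds. It also follows that adding a single free symbol can turn static equivalence from quadratic-time decidable into undecidable.

A convergent subsystem $S_0$ of $S_1$ gives the opposite separation (Theorem~\ref{thm:converse}). For finite convergent monadic and suffix-erasing STSs, we prove that static equivalence is decidable. Table~\ref{tab:results} summarises these results.

Finally, we give a linear, orthogonal and terminating variable-lifting TRS with undecidable deduction (Theorem~\ref{thm:lifting}). This answers both open questions on lifting in \cite{DT} negatively. Its rules erase at depth at most two, and we show that this depth is optimal for left-linear rules.

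\medskip\noindent{\bf Related Works.}
Both knowledge problems are decidable in polynomial time for each subterm-convergent theory \cite{AC}. Bunch et al.\ \cite{Bunch} extend decidability to contracting convergent systems, and prove undecidability of deduction for homeomorphic-embedded convergent systems. The undecidability result of \cite{DT} uses rules that erase two contexts at once. As in these reductions, our attacker supplies the computation that the rules verify. The new difficulty is to decide static equivalence for \emph{all} frames, including those that contain malformed or interrupted computations.

That static equivalence can be undecidable while deduction is decidable goes back to \cite{AC}, with a full proof by Borgstr\"om \cite{Borg}. The contribution of $S_0$ is to achieve this with unary erasing rules. For the other direction, we recall a separation for unrestricted theories being attributed to C.~Camino. We have not been able to confirm this, and claim no priority for the unrestricted statement. We know of no earlier example that is finite, convergent and erasing and has polynomial-time static equivalence.

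Arnaud, Cortier and Delaune \cite{ACD} proved that if both problems are decidable for two disjoint theories, then both are decidable for their union. Corollary~\ref{cor:hash} shows that this fails for static equivalence alone. Erbatur et al.\ \cite{EMNR} compare the knowledge problems with unification and matching. Equations of the kind that underlie unary static equivalence are studied for monadic systems in \cite{OND,Akcam}.

\medskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:systems} defines $S_0$ and $S_1$. Sections~\ref{sec:ded} and~\ref{sec:se} prove the main result. Section~\ref{sec:other} treats $S_0$ and the decidable classes, Section~\ref{sec:lifting} treats lifting rules, and Section~\ref{sec:conclusion} concludes. Proofs of the auxiliary results are in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
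\toprule
\textbf{Finite convergent STS} & \textbf{Deduction} & \textbf{Static equivalence}\\
\midrule
Monadic & decidable \cite{Book83} & decidable (Prop.~\ref{prop:easy})\\
Prefix-erasing & decidable \cite{AC,DT} & decidable \cite{AC}\\
Suffix-erasing & decidable \cite{DT} & decidable (Prop.~\ref{prop:easy})\\
Factor-erasing system $S_1$ & undecidable (Thm.~\ref{thm:ded}) & quadratic time (Thm.~\ref{thm:se})\\
Factor-erasing system $S_0$ & in PSPACE (Thm.~\ref{thm:converse}) & undecidable (Thm.~\ref{thm:converse})\\
\bottomrule
\end{tabular}
\caption{The two knowledge problems over unary signatures.}
\label{tab:results}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

We follow the terminology of \cite{BN,BO,DT}. Signatures and rule sets are finite, and rules contain no names.

\subsection{String Rewriting}

An STS $S=(\Gamma,R)$ rewrites $x\ell y$ to $xry$ for each rule $\ell\to r$ in $R$. It generates a congruence $\equiv_S$ on $\Gamma^*$. If $S$ is convergent, that is, terminating and confluent, each word $u$ is equivalent to a unique irreducible word $u^\downarrow$. For a fixed length-reducing convergent STS, $u^\downarrow$ is computable in linear time \cite{BO}.

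A rule $xyz\to xz$ with $y\ne\eps$ is \emph{factor-erasing}. It is \emph{prefix-erasing} if $x=\eps$ and \emph{suffix-erasing} if $z=\eps$. A rule is \emph{monadic} if its right-hand side has length at most one. These terms apply to an STS when they apply to all its rules. We write $\pre(u)$ for the first two letters of $u$, or for $u$ itself if $|u|<2$.

\subsection{Frames, Deduction and Static Equivalence}

A \emph{frame} $\varphi=\nu\widetilde n.\sigma$ consists of a finite set $\widetilde n$ of restricted names and a finite ground substitution $\sigma$. The variables in the domain of $\sigma$ are its \emph{handles}. A \emph{recipe} is a term built from function symbols, handles and unrestricted names. A ground term $t$ is \emph{deducible} from $\varphi$ modulo a theory $E$ if $M\sigma\equiv_E t$ for some recipe $M$.

Two frames $\nu\widetilde n.\sigma$ and $\nu\widetilde n.\sigma'$ with the same handles are \emph{statically equivalent} if, for all recipes $M$ and $M'$,
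\[
M\sigma\equiv_E M'\sigma\quad\Longleftrightarrow\quad M\sigma'\equiv_E M'\sigma'.
\]
As usual, restricted names may be renamed and unused ones added, so assuming a common set $\widetilde n$ loses no generality. In both decision problems, the theory is fixed.

\subsection{Knowledge Problems over Unary Signatures}

We read a word $u=a_1\cdots a_m$ as the unary context $a_1(\cdots a_m(\cdot)\cdots)$. For names $n,n'$, the terms $u(n)$ and $v(n')$ are equal modulo $S$ exactly when $n=n'$ and $u\equiv_S v$.

Write $u\preceq_S v$ if $wu\equiv_S v$ for some word $w$. This is \emph{right divisibility}. The term $v(n)$ is deducible exactly when $n$ is unrestricted, or some handle has a value $u(n)$ with $u\preceq_S v$. Thus deduction and right divisibility reduce to each other.

For static equivalence, define
\[
K_S(u,v)=\{(p,q)\in\Gamma^*\times\Gamma^*: pu\equiv_S qv\}.
\]
Given two frames, add to both a handle for each unrestricted name that occurs in either. This does not affect equivalence, and a test that uses any other name has the same outcome in both frames. Let the $i$-th handle have values $u_i(n_i)$ and $u_i'(n_i')$. Put $K_{ij}=K_S(u_i,u_j)$ if $n_i=n_j$, and $K_{ij}=\varnothing$ otherwise. Define $K'_{ij}$ likewise. A unary recipe uses at most one handle, so
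\begin{equation}\label{eq:kernel}
\text{the frames are statically equivalent}\iff K_{ij}=K'_{ij}\text{ for all }i,j.
\end{equation}
In particular, for distinct restricted names $n,n'$,
\begin{equation}\label{eq:two}
\{x\mapsto u(n),\,y\mapsto v(n)\}\approx\{x\mapsto u(n),\,y\mapsto v(n')\}
\iff K_S(u,v)=\varnothing,
\end{equation}
where $\approx$ denotes static equivalence.

\section{STS with Tamper-Evident Erasing Rules}
\label{sec:systems}

Fix a finite STS $T=(\Delta,P)$ with $P$ symmetric whose word problem is r.e.-complete \cite{Post}. Let $k\ge1$ bound the lengths of the sides of its rules, and let $X$ be the set of words over $\Delta$ of length at most $k$.

An erasing rule cannot write a letter. We therefore let the meaning of a letter depend on a nearby letter, so that a deletion can change it.

\begin{definition}[Letters and traces]
The sets of \emph{cell labels} and \emph{inert labels} are
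\[
\mathcal C=\{\seal,\broken\}\cup\{[\alpha]:\alpha\in X\},\qquad
\mathcal I=\{\blank,\reset\}\cup\{\msg\alpha:\alpha\in X\}.
\]
We call $\seal$ the seal, $\broken$ the broken cell, $\blank$ the blank, $\reset$ the reset, and each $\msg\alpha$ a \emph{signal}. The alphabet is $\Gamma=(\mathcal C\cup\mathcal I)\times\{0,1\}$, so a letter has a label and a bit. The four letters with label $\blank$ or $\reset$ are \emph{neutral}.

In a word $u=a_1\cdots a_m$, a position $i\le m-2$ \emph{shows} the label of $a_i$ if $\bit(a_i)=\bit(a_{i+2})$, and shows $\blank$ otherwise. The last two positions show nothing. The \emph{trace} $\tr(u)$ is the sequence of labels shown. A position showing a cell label is a \emph{cell}. A word without cells is \emph{inert}.
\end{definition}

Put $L=5|\Gamma|^2$ and $N=4L$. A \emph{window} is a word $\ell=\ell_1\cdots\ell_{N+3}$ with $\tr(\ell)\in\mathcal I^N\mathcal C$. Its \emph{contraction} is $\widehat\ell=\ell_1\ell_2\ell_{N+2}\ell_{N+3}$. The contraction is \emph{legal} if the two traces match a line of the following table, where $h\in\mathcal C$ and all bracketed words belong to $X$.
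\[
\begin{array}{llll}
\toprule
 & \tr(\ell) & \tr(\widehat\ell\,) & \text{condition}\\
\midrule
\text{relay} & \blank^N h & h\,\blank & \\
\text{split} & \blank^N[\gamma] & [\alpha][\beta] & \gamma=\alpha\beta\text{ or }(\gamma,\alpha\beta)\in P\\
\text{send} & \blank^N[\alpha] & [\eps]\msg\alpha & \\
\text{receive} & \blank^{N-1}\msg\alpha[\beta] & [\eps][\alpha\beta] & \\
\text{reset} & \eta\,h & [\eps]\,h & \eta\in\mathcal I^N\text{ contains }\reset\\
\text{break} & \blank^N h & \broken\,\lambda & \lambda\in\mathcal C\cup\mathcal I\\
\bottomrule
\end{array}
\]

\begin{definition}[The systems $S_1$ and $S_0$]
The system $S_1$ has exactly one rule for each window $\ell$, given by the first case that applies.
\begin{enumerate}
\item \emph{Removal.} If $\tr(\ell)=\blank^N[\eps]$, $\ell_1\ell_2=\ell_{N+2}\ell_{N+3}$ and $\bit(\ell_5)=1$, the rule is $\ell\to\ell_1\ell_2$.
\item \emph{Move.} If the contraction is legal, the rule is $\ell\to\widehat\ell$.
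\item \emph{Short trim.} If $\ell$ begins with $zzz$ for a neutral letter $z$, the rule deletes $\ell_1$.
\item \emph{Long trim.} Otherwise, fix $1\le i<j\le N+1$ such that $5\le j-i\le L$, $\ell_i\ell_{i+1}=\ell_j\ell_{j+1}$, and the interval $[i,j-1]$ avoids the two rightmost positions showing signals (all such positions, if there are fewer than two). The rule deletes $\ell_i\cdots\ell_{j-1}$.
\end{enumerate}
The system $S_0$ has the same alphabet, and consists of the relay, split, send and receive moves of $S_1$.
\end{definition}

The indices of a long trim exist. After two positions are removed from $[1,N]$, some interval $[s,s+L-1]$ remains. Two of the $|\Gamma|^2+1$ positions $s,s+5,\ldots,s+L$ then start the same pair of letters.

Trims ensure that every window is reducible in $S_1$. Without them, a malformed prefix could cover a cell permanently and act as a hash function.

\begin{lemma}\label{lem:basic}
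Both $S_0$ and $S_1$ are factor-erasing and convergent, and both satisfy the following.
\begin{enumerate}
\item[(i)] A step using $\ell\to r$ preserves the first two and the last two letters of a word. In the trace, it replaces a factor $\tr(\ell)$ by $\tr(r)$. A trim only deletes the labels of the deleted positions.
\item[(ii)] If the letter $c$ is a cell in $cy$, then $(cy)^\downarrow=c\,y^\downarrow$.
\item[(iii)] If $t=gt^-$ is inert and $g=\pre(t)$, then $(xt)^\downarrow=(xg)^\downarrow t^-$ for every $x$, and this word ends with $t$.
\end{enumerate}
\end{lemma}

The attacker operates cells using the following words of length $N$. For letters $a,b$ and a bit $i$, let
\[
W_i(a,b)=a\,b\,(\blank,1-\bit(a))\,(\blank,1-\bit(b))\,(\blank,i)\,(\blank,0)^{N-5}.
\]
In front of any word of length at least two, all positions of $W_i(a,b)$ show $\blank$. Hence, if $c$ is a cell in $cy$, then in $S_1$
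\begin{align}
W_0(a,b)\,c\,y&\to ab\,y &&\text{if this contraction is legal},\label{eq:move}\\
W_1(d,e)\,c\,y&\to y &&\text{if $c$ shows $[\eps]$ and $\pre(y)=de$}.\label{eq:remove}
\end{align}
A label used as a letter always has bit $0$.

\begin{example}
Let $u=\seal[\alpha][\beta]\blank\blank$. For every letter $b$, a break gives
$W_0(\broken,b)\,u\to\broken\,b\,[\alpha][\beta]\blank\blank$.
Thus any letter can be inserted at the price of breaking the seal. The contraction of $W_0(\seal,b)\,u$ keeps the seal, but is legal only if $b$ shows $\blank$ afterwards. It admits $b=(\msg\gamma,1)$, but not $b=(\msg\gamma,0)$.
\end{example}

\section{Deduction is undecidable for the factor-erasing STS \texorpdfstring{$S_1$}{S1}}
\label{sec:ded}

In this section, we reduce the word problem of $T$ to right divisibility. For $\alpha_1,\ldots,\alpha_m\in X$, define the irreducible word
\[
E(\alpha_1,\ldots,\alpha_m)=\seal[\alpha_1]\cdots[\alpha_m]\blank\blank.
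\]
A \emph{spelling} of $\alpha\in\Delta^*$ is a nonempty sequence $\bar\alpha$ of words of length at most one whose product is $\alpha$.

Relays allow the attacker to reach any cell without breaking the cells before it.

\begin{lemma}[Routing]\label{lem:route}
Let $|y|\ge2$. Suppose that all positions of $x$ are cells in $xy$, and all positions of $w$ show $\blank$ in $wy$. Then $w'xy\to^*_{S_0}x'wy$ for some words $w',x'$ such that $x'$ shows the same labels in $x'wy$ as $x$ does in $xy$.
\end{lemma}

\begin{lemma}[Simulation]\label{lem:sim}
Let $\bar\alpha,\bar\beta$ be spellings of words $\alpha\equiv_T\beta$. Then there is a word $v$ with
\[
E(\bar\alpha)\preceq_{S_0}v,\qquad E(\bar\beta)\preceq_{S_0}v,\qquad v\preceq_{S_1}E(\bar\beta).
\]
\end{lemma}

For the converse, we must account for trims that delete signals. Let $\val$ be the morphism from label sequences to $\Delta^*$ that sends $[\alpha]$ and $\msg\alpha$ to $\alpha$, and all other labels to $\eps$. A \emph{jam} is a sequence $\eta h$ with $h\in\mathcal C$, where $\eta\in\mathcal I^*$ has length at most $N$ and contains at least two signals.

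\begin{definition}
A trace is \emph{$\alpha$-faithful} if it contains $\broken$, or has the form $\xi\,\seal\,\omega$ where
\begin{itemize}
\item $\omega$ contains neither $\seal$ nor $\reset$, and
\item $\val(\omega)\equiv_T\alpha$, or some factor of $\omega$ is a jam.
\end{itemize}
\end{definition}

\begin{lemma}[Tamper evidence]\label{lem:faithful}
If $\tr(u)$ is $\alpha$-faithful and $u\to_{S_1}v$, then $\tr(v)$ is $\alpha$-faithful.
\end{lemma}

\begin{theorem}\label{thm:ded}
Right divisibility and deduction are r.e.-complete for the finite convergent factor-erasing STS $S_1$.
\end{theorem}

\begin{proof}
Both problems are r.e., since witnesses can be checked by normalisation. For hardness, we show that $E(\bar\alpha)\preceq_{S_1}E(\bar\beta)$ if and only if $\alpha\equiv_T\beta$.

One direction follows from Lemma~\ref{lem:sim}. For the other, suppose $wE(\bar\alpha)\equiv_{S_1}E(\bar\beta)$. By convergence, $wE(\bar\alpha)\to^*E(\bar\beta)$. The trace of $wE(\bar\alpha)$ is $\alpha$-faithful, so the trace of $E(\bar\beta)$ is too, by Lemma~\ref{lem:faithful}. The latter contains neither $\broken$ nor a jam. Hence $\beta\equiv_T\alpha$.
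\end{proof}

\section{Static equivalence is quadratic-time decidable for the same STS}
\label{sec:se}

Throughout this section, we work in $S_1$ and omit the subscript. Write $u\sim u'$ if $K(u,u)=K(u',u')$. This is the relation $\mathcal R^*$ of semigroup theory \cite{Fountain}. It depends only on the classes of $u$ and $u'$ modulo $\equiv$, and $u\sim u'$ implies $wu\sim wu'$.

\begin{definition}[Body and tail]
The \emph{body} of an irreducible word is its prefix up to and including its last cell, or $\eps$ if there is no cell. The remaining suffix, which is inert, is its \emph{tail}.
\end{definition}

We show that equality tests determine the whole body. We first record two operations that are available on arbitrary words.

\begin{lemma}[Cleaning]\label{lem:clean}
Let $u=xy$ be irreducible, where $y$ starts at the first cell of $u$. Then $u\preceq y$.
\end{lemma}

\begin{lemma}[Writing]\label{lem:write}
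For every letter $d$ and nonempty word $w$, there is a word $Q_{w,d}$ with the following property. If $v$ begins with $d$ and the letter $c$ is a cell in $cv$, then
\[
Q_{w,d}\,c\,v\to^* a\,w\,v,
\]
where $a$ has label $\broken$ and the bit of the second letter of $wd$. In particular, $a$ is a cell in $awv$.
\end{lemma}

The next lemma provides the tests that read a word from left to right.

\begin{lemma}[Reading]\label{lem:read}
Let $u\sim u'$ be irreducible words.
\begin{enumerate}
\item[(i)] We have $\pre(u)=\pre(u')$.
\item[(ii)] If $u$ begins with a cell, then so does $u'$.
\item[(iii)] If $u=cv$ and $u'=cv'$ both begin with the cell $c$, then $v\sim v'$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:body}
Let $u\sim u'$ be irreducible words with tails $t$ and $t'$. Then $u$ and $u'$ have the same body, and $\pre(t)=\pre(t')$.
\end{proposition}

To compare different handles, we need one more fact.

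\begin{lemma}[Common multiples]\label{lem:common}
Let $u$ be irreducible with tail $t$. Then $K(u,wt)\ne\varnothing$ for every word $w$.
\end{lemma}

\begin{theorem}\label{thm:se}
Static equivalence for $S_1$ is decidable in time quadratic in the size of the two frames.
\end{theorem}

\begin{proof}
Prepare the frames as for \eqref{eq:kernel} and normalise their values. Write $u_i=B_it_i$ and $u_i'=B_i't_i'$ for the decompositions into body and tail. We claim that the frames are statically equivalent if and only if
\begin{enumerate}
\item[(a)] $B_i=B_i'$ and $\pre(t_i)=\pre(t_i')$ for all $i$; and
\item[(b)] for all $i,j$ and all words $s$,
\[
(n_i=n_j\text{ and }t_j=st_i)\iff(n_i'=n_j'\text{ and }t_j'=st_i').
\]
\end{enumerate}
When (a) holds, write $g_i=\pre(t_i)=\pre(t_i')$. Lemma~\ref{lem:basic}(iii) then gives, for all words $x,y$,
\begin{equation}\label{eq:swap}
xt_i\equiv yt_i\iff xg_i\equiv yg_i\iff xt_i'\equiv yt_i'.
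\end{equation}

Assume (a) and (b), and let $(p,q)\in K_{ij}$. Then $n_i=n_j$, and the common normal form of $pu_i$ and $qu_j$ ends with both $t_i$ and $t_j$. Exchanging the two sides if necessary, we have $t_j=st_i$ for some $s$. By (b), $n_i'=n_j'$ and $t_j'=st_i'$. Applying \eqref{eq:swap} with $x=pB_i$ and $y=qB_js$ gives $(p,q)\in K'_{ij}$. The reverse inclusion is symmetric, so the frames are equivalent.

Conversely, assume that the frames are equivalent. Then $u_i\sim u_i'$, and Proposition~\ref{prop:body} gives (a). Suppose that $n_i=n_j$ and $t_j=st_i$. By Lemma~\ref{lem:common}, there are $p,q$ with $pB_it_i\equiv qB_jst_i$. Thus $(p,q)\in K_{ij}=K'_{ij}$. It follows that $n_i'=n_j'$ and, using \eqref{eq:swap}, that
\[
qB_j\,t_j'\equiv pB_i\,t_i'\equiv qB_j\,st_i'.
\]
The word $st_i'$ is inert, because $st_i$ and $t_i'$ are inert and $\pre(t_i)=\pre(t_i')$. Moreover, $\pre(st_i')=\pre(st_i)=g_j=\pre(t_j')$. Lemma~\ref{lem:basic}(iii), applied to the two outer words, now yields $t_j'=st_i'$. By symmetry, (b) holds.

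Normalisation, decomposition and condition (a) take linear time. For each pair $i,j$ and each frame there is at most one candidate $s$. It can be found and compared in time linear in the sizes of the values of these two handles. The total time is therefore quadratic.
\end{proof}

By Theorems~\ref{thm:ded} and~\ref{thm:se}, deduction for $S_1$ is not Turing reducible to static equivalence for $S_1$. The hash reduction of \cite{AC} now has the following consequence.

\begin{corollary}\label{cor:hash}
Static equivalence becomes undecidable when one free unary symbol is added to $S_1$. Hence decidability of static equivalence is not preserved under disjoint unions, even of finite convergent factor-erasing STSs.
\end{corollary}

\begin{proof}
Let $\#$ be the new letter and let $u,v\in\Gamma^*$. Words are normalised separately between occurrences of $\#$. Comparing the parts after the last $\#$ shows that $pu\equiv q\#v$ has a solution exactly when $u\preceq_{S_1}v$. Now apply \eqref{eq:two} and Theorem~\ref{thm:ded}. Static equivalence for the free theory of $\#$ is decidable \cite{AC}.
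\end{proof}

\section{Static Equivalence for Other Erasing STS}
\label{sec:other}

In $S_0$, cells cannot be removed, so the target bounds the search for a deduction. An equality test has no fixed target and is not bounded in this way.

\begin{lemma}\label{lem:bound}
If $x$ and $v$ are $S_0$-irreducible and $x\preceq_{S_0}v$, then $|x|\le(|v|+1)(N+|v|+1)+2$.
\end{lemma}

\begin{theorem}\label{thm:converse}
For the finite convergent factor-erasing STS $S_0$, deduction is in PSPACE and static equivalence is co-r.e.-complete.
\end{theorem}

\begin{proof}
For irreducible $u,v$, we have $u\preceq_{S_0}v$ exactly when $v$ is reachable from $u$ by steps $x\mapsto(ax)^\downarrow$ with $a\in\Gamma$. By Lemma~\ref{lem:bound}, every word on such a path has polynomial length. Guessing the path and applying Savitch's theorem gives the first claim.

Static equivalence is co-r.e., since distinguishing tests can be enumerated. By \eqref{eq:two}, it remains to show that $K_{S_0}(E(\bar\alpha),E(\bar\beta))\ne\varnothing$ if and only if $\alpha\equiv_T\beta$. One direction is Lemma~\ref{lem:sim}. For the other, consider a trace containing $\seal$, and apply $\val$ to the part after its last $\seal$. Each of the four moves of $S_0$ preserves this value modulo $T$. Thus $pE(\bar\alpha)$ and $qE(\bar\beta)$ can have the same normal form only if $\alpha\equiv_T\beta$.
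\end{proof}

Deduction is decidable for the other three classes of STSs considered in \cite{DT}. The following proposition shows that they admit neither separation.

\begin{proposition}\label{prop:easy}
Static equivalence is decidable for every finite convergent STS that is monadic, prefix-erasing or suffix-erasing.
\end{proposition}

\section{Lifting Rules for Term Rewriting Systems}
\label{sec:lifting}

Following \cite{DT}, a rule $C[D[t]]\to C[t]$, with one-hole contexts $C,D$ and $D$ nontrivial, is \emph{subterm-lifting}. It is \emph{variable-lifting} if $t$ is a variable. Its \emph{lifting depth} is the depth of the hole of $C$. Subterm rules have lifting depth zero.

Factor-erasing rules are subterm-lifting, so Theorem~\ref{thm:ded} already refutes decidability for that class. Variable lifting needs a different construction, since over unary signatures it gives only suffix-erasing systems. The obstacle is that a rule cannot inspect the term that it lifts. We overcome it by storing a history twice and popping the two copies in turn.

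\subsection{Undecidability at lifting depth two}

Fix a deterministic Turing machine $\mathcal M$ with undecidable acceptance problem and a tape that is infinite to the left. Standard modifications give it the following properties.
\begin{itemize}
\item It starts in state $q_0$ on the rightmost square of its delimited input, and never moves to the right of that square.
\item It first copies the input to the left, and afterwards never visits the input squares.
\item It overwrites each new square on its first visit, so acceptance does not depend on the initial contents of the tape outside the input.
\item It enters its accepting state $q_f$ only by a transition on the leftmost visited square that writes a blank and moves right. It then halts.
\end{itemize}

We first simulate $\mathcal M$ by changing one square at a time. A \emph{local state} consists of a tape symbol, a direction in which the square faces, and a mode. The modes are $\mathsf{idle}$, $q!$ and $q?$, for states $q$ of $\mathcal M$. For $q\ne q_f$, two adjacent squares that face each other interact as follows, in either left-to-right order.
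\begin{enumerate}
\item If their modes are $q!$ and $\mathsf{idle}$, the idle square takes mode $q?$.
\item If their modes are $q!$ and $q?$, the square with mode $q!$ becomes idle.
\item If their modes are $\mathsf{idle}$ and $q?$, the latter square executes the transition for $q$ and its symbol, if there is one. It takes the written symbol, faces the direction of the move, and takes mode $q'!$, where $q'$ is the new state.
\end{enumerate}
Each ordered pair of local states has at most one interaction. In it, one square, the \emph{mover}, changes from a local state $a$ to some $a'\ne a$, and its \emph{partner} keeps its local state $b$. Let $A$ be the local state with a blank symbol that faces right and has mode $q_f!$.

The TRS $R_{\mathcal M}$ has a ternary symbol $f$, a unary symbol $\mathsf{lock}$, and a unary symbol for each local state. An $f$-node represents a square. Its first two arguments are its \emph{stacks}, and its third argument is the tape to its right. Each interaction gives two rules with left-hand sides of the form
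\begin{equation}\label{eq:lhs}
f\bigl(a_1(x_1),a_2(x_2),f(b_1(y_1),b_2(y_2),z)\bigr).
\end{equation}
In both, the partner has stack tops $(b,b)$.
\begin{itemize}
\item[(P1)] If the mover has tops $(a,a)$, erase the top of its first stack.
\item[(P2)] If the mover has tops $(a',a)$, erase the top of its second stack.
\end{itemize}
The \emph{final rules}, where $b$ ranges over the idle left-facing local states, are
\begin{align*}
f\bigl(A(x_1),A(x_2),f(b(y_1),b(y_2),z)\bigr)&\to f(A(x_1),A(x_2),z),\\
f(A(x_1),A(x_2),\mathsf{lock}(z))&\to z.
\end{align*}

Given an input $w$, form a row of idle right-facing squares holding $w$, followed by one left-facing square with mode $q_0!$. Run the interactions with idle right-facing blank squares on the left of this row. The squares of the original row stop changing once the copying phase is complete. Hence the history $a_0,\ldots,a_r$ of local states of each of them is finite and computable from $w$. Represent each such square by an $f$-node whose two stacks both equal $a_0(\cdots a_r(c)\cdots)$, where $c$ is a public name. Let $t_w$ be the chain of these nodes, ending in $\mathsf{lock}(n)$.

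\begin{lemma}\label{lem:tm}
We have $M\{x\mapsto t_w\}\to^*_{R_{\mathcal M}}n$ for some recipe $M$ for the frame $\nu n.\{x\mapsto t_w\}$ if and only if $\mathcal M$ accepts $w$.
\end{lemma}

\begin{theorem}\label{thm:lifting}
There is a finite, linear, orthogonal and convergent variable-lifting TRS of lifting depth at most two for which deduction is undecidable.
\end{theorem}

\begin{proof}
The rules of $R_{\mathcal M}$ are linear and variable-lifting, with lifting depth at most two. Every step decreases size, so the system terminates.

In every left-hand side, the top of the second stack faces right at the outer $f$-node and faces left at the inner one, if present. Hence there are no overlaps below the root. In \eqref{eq:lhs}, the pair $(a_2,b_2)$ determines the interaction or final rule, and $(a_1,b_1)$ distinguishes (P1) from (P2). Hence distinct rules do not overlap at the root. The system is orthogonal and therefore confluent \cite{BN}. By Lemma~\ref{lem:tm}, $n$ is deducible from $\nu n.\{x\mapsto t_w\}$ exactly when $\mathcal M$ accepts $w$.
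\end{proof}

By the reduction of \cite{AC}, static equivalence is undecidable for the same rules over a signature with one additional free unary symbol.

\subsection{Decidability at lifting depth one}

For left-linear rules, the depth in Theorem~\ref{thm:lifting} cannot be lowered.

\begin{proposition}\label{prop:depthone}
Deduction is decidable for every finite convergent left-linear subterm-lifting TRS whose rules have lifting depth at most one.
\end{proposition}

The proof saturates a tree automaton, a technique used for related classes in \cite{Salomaa,TKS}. The proposition covers the rule $f(f(x,y),z)\to f(x,z)$, which is used in \cite{DT} to show that variable lifting lies beyond local stability.

\section{Conclusion and Further Research}
\label{sec:conclusion}

For finite convergent factor-erasing systems, decidability of either knowledge problem does not imply decidability of the other. The usual ordering of the two problems depends on an operation that hides its argument. If every message can be inspected, but inspection leaves a mark, then distinguishing messages can be easy while constructing them is undecidable.

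Our systems are large, and they are not intended to model cryptographic primitives. Several questions remain. Can every pair of r.e.\ degrees be realised by the two problems for a convergent factor-erasing STS? Can a convergent variable-lifting TRS have decidable static equivalence and undecidable deduction? Finally, is static equivalence decidable for the class in Proposition~\ref{prop:depthone}?

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
Every rule deletes one nonempty factor, so both systems are factor-erasing and terminating.

Each right-hand side has length at least two, and has the same first two and last two letters as its left-hand side. This is immediate for removals and moves. A trim deletes $\ell_i\cdots\ell_{j-1}$, where $\ell_i\ell_{i+1}=\ell_j\ell_{j+1}$ and $j\le N+1$; for a short trim, $i=1$ and $j=2$. Its result therefore begins with $\ell_1\cdots\ell_{i+1}$ and ends with $\ell_j\cdots\ell_{N+3}$. Since a shown label depends only on three consecutive letters, (i) follows.

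Two distinct occurrences of windows overlap in at most two letters. Otherwise, the cell of the left window would be among the first $N$ positions of the right one. So every critical overlap has the form $xoy$ with $|o|\le2$ and rules $xo\to x'o$ and $oy\to oy'$. Both reducts rewrite to $x'oy'$. Hence both systems are convergent.

For (ii), the letter $c$ is still a cell in $cy^\downarrow$, by (i). No window begins with a cell, so $cy^\downarrow$ is irreducible.

For (iii), the word $(xg)^\downarrow$ ends with $g$, by (i). If $t^-=\eps$, we are done. Otherwise $|g|=2$. The last three letters of a window in $(xg)^\downarrow t^-$ cannot lie inside the inert suffix $gt^-$. The window would therefore lie inside $(xg)^\downarrow$, so it is not a redex.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:route}}

\begin{proof}
We prove the statement with $w'$ a product of words $W_0(a,b)$, so that all its positions show $\blank$. It is trivial if $x$ or $w$ is empty.

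Suppose that $x=c$ is a letter and $w=w_1b$. Let $a$ have the label of $c$ and the bit of the first letter of $y$. Then $W_0(a,b)\,cy\to aby$ is a relay. Induction on $|w|$, applied to $a$, $w_1$ and $by$, completes this case.

Now let $x=x_1c$. The first case gives $w''cy\to^*c'wy$. By induction on $|x|$, applied to $x_1$, $w''$ and $cy$, we obtain
\[
w'x_1cy\to^*x_1'w''cy\to^*x_1'c'wy.
\]
By Lemma~\ref{lem:basic}(i), the second reduction does not change the labels shown by $x_1'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}

\begin{proof}
We first establish three operations, in which the omitted entries are unchanged:
\begin{align*}
E(\ldots,\gamma,\ldots)&\preceq_{S_0}E(\ldots,\gamma_1,\gamma_2,\ldots)
&&\text{if }\gamma=\gamma_1\gamma_2\text{ or }(\gamma,\gamma_1\gamma_2)\in P,\\
E(\ldots,\gamma_1,\gamma_2,\ldots)&\preceq_{S_0}E(\ldots,\eps,\eps,\gamma_1\gamma_2,\ldots)
&&\text{if }\gamma_1\gamma_2\in X,\\
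E(\ldots,\eps,\ldots)&\preceq_{S_1}E(\ldots,\ldots).
\end{align*}
For the first, use Lemma~\ref{lem:route} to place $W_0([\gamma_1],[\gamma_2])$ before $[\gamma]$, and split. For the third, route the word in \eqref{eq:remove} to the cell $[\eps]$.

For the second, route $W_0([\eps],\msg{\gamma_1})$ to $[\gamma_1]$. A send replaces this cell by $[\eps]\msg{\gamma_1}$. Next, route the first $N-1$ letters of $W_0([\eps],[\gamma_1\gamma_2])$ to the place just before $\msg{\gamma_1}$. A receive replaces them, together with $\msg{\gamma_1}[\gamma_2]$, by $[\eps][\gamma_1\gamma_2]$.

In each case, the result has the required trace and ends with $\blank\blank$. All its other positions are cells, so all its bits are $0$. It is therefore the stated word.

These operations simulate a rule $(\gamma,\gamma')\in P$ on any spelling, within $S_0$. Gather the occurrence of $\gamma$ into one entry by the second operation. If $\gamma=\eps$, instead create an empty entry at the required place by splitting a neighbouring entry. Replace this entry by $\eps,\gamma'$, and split $\gamma'$ into letters.

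Thus $E(\bar\alpha)\preceq_{S_0}E(\bar\beta')$ for some spelling $\bar\beta'$ of $\beta$. Splits can insert empty entries anywhere, so $\bar\beta$ and $\bar\beta'$ can be extended to a common spelling $\bar\beta''$. Take $v=E(\bar\beta'')$. The third operation gives $v\preceq_{S_1}E(\bar\beta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:faithful}}

\begin{proof}
If the cell of a window shows $\broken$, the trace of the right-hand side contains $\broken$. So does the result of every break. We may therefore assume that $\tr(u)=\xi\seal\omega$ contains no $\broken$ and that the step is not a break. Consider the cell of the rewritten window.

If it lies in $\xi$, then $\seal\omega$ is unchanged. If it is the displayed $\seal$, the step is a relay, a reset or a trim. The new trace then ends with $\seal\blank\omega$ or $\seal\omega$, and is $\alpha$-faithful.

Otherwise, the whole trace of the window lies in $\omega$. The step is not a reset, and it creates neither $\seal$ nor $\reset$. There are two cases.

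If the window shows at least two signals, the step is a trim. It keeps the cell and the two rightmost signals, so the result contains a jam.

If the window shows at most one signal, the step preserves $\val(\omega)$ modulo $T$: a trim deletes no signal, and removals, relays, splits, sends and receives preserve the value by definition. Moreover, any jam in $\omega$ ends at a different cell. It is thus disjoint from the trace of the window, and survives the step.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clean}}

Call the number of positions before the first cell of a word its \emph{offset}. An $S_1$-irreducible word with a cell has offset less than $N$. We use the following observation here and in the proof of Lemma~\ref{lem:read}:
\begin{equation}\label{eq:trim}
\text{a window with $\ell_1$ neutral and $\ell_1\ne\ell_{N+2}$ is trimmed.}
\end{equation}
Indeed, a removal needs $\ell_1=\ell_{N+2}$, and every legal contraction begins with a cell.

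\begin{proof}
Let $y$ begin with the letters $c,d,e$. Prepend neutral letters to $u$ until the offset is $N$. Choose each to differ from $d$ and from the current first letter. By \eqref{eq:trim}, a long trim applies. Its result is $x'y$, with offset $|x'|\le N-5$.

Prepend letters with label $\blank$ until the offset is $N-5$. Then prepend a letter with label $\reset$, choosing its bit so that it shows $\reset$. Finally, prepend the first four letters of $W_0(a,c)$, where $a=([\eps],\bit(d))$. The word now begins with a window whose contraction $acde$ is a legal reset. It therefore rewrites to $ay$. By \eqref{eq:remove}, $W_1(c,d)\,ay\to y$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:write}}

\begin{proof}
Suppose that $c'$ is a cell in $c'y$, and let $b$ be any letter. Let $a$ have label $\broken$ and the bit of the first letter of $y$. By \eqref{eq:move}, there is a break $W_0(a,b)\,c'y\to aby$, and $a$ is a cell in the result. Starting from $cv$, insert the letters of $w$ from right to left in this way. The words $W_0(a,b)$ that are used depend only on $w$ and $d$.
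\end{proof}

\subsection{Proof of Lemma~\ref{lem:read}}

\begin{proof}
(i) Suppose that $\pre(u)=de$ has length two, and let $c=([\eps],\bit(e))$. By \eqref{eq:remove}, $W_1(d,e)\,cu\equiv u$. Hence $W_1(d,e)\,cu'\equiv u'$, and Lemma~\ref{lem:basic}(i) gives $\pre(u')=de$. The case $|u'|\ge2$ is symmetric. If both words have length at most one and are not both empty, apply the same argument to $au\sim au'$ for any letter $a$.

(ii) Choose a neutral letter $z$ that differs from the letter after the first cell of $u$, and from the letter after the first cell of $u'$, if there is one. For a word $y$, let $\iota(y)$ be the least $j\ge1$ with $z^jy\equiv z^{j-1}y$, or $\infty$ if there is none. Since $u\sim u'$, we have $\iota(u)=\iota(u')$.

The words $z^ju$ with $j<N$ are irreducible, and $z^Nu\to z^{N-1}u$ by \eqref{eq:trim}. Thus $\iota(u)=N$. If $u'$ is inert, then all words $z^ju'$ are irreducible, and $\iota(u')=\infty$. So $u'$ has a cell. Let $m<N$ be its offset.

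If $1\le m\le N-3$, a short trim applies to $z^{N-m}u'$, so $\iota(u')<N$.

If $m\ge N-2$, let $y=(z^2u')^\downarrow$. Prepending $z$ and normalising either increases the offset by one, or performs one trim and leaves an offset of at least $N-L$. In both cases, the suffix starting at the first cell is unchanged. Hence $y$ has an offset $m'$ with $N-L\le m'<N$, and it begins with $zz$. A short trim therefore applies to $z^{N-m'}y$, and $\iota(u')\le L+2<N$.

The only remaining possibility is $m=0$.

(iii) By (i), $v$ and $v'$ begin with the same letter $d$. Their second letters both have the bit of $c$. Suppose that $pv\equiv qv$. By Lemma~\ref{lem:basic}(i), the four words $pv$, $qv$, $pv'$, $qv'$ have the same first letter, and their second letters have the same bit. Let $b$ be a letter with that bit and a cell label. It is a cell in front of each of the four words.

Lemma~\ref{lem:write} gives the same letter $a$ for $bp$ as for $bq$, so
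\[
Q_{bp,d}\,cv\equiv abpv\equiv abqv\equiv Q_{bq,d}\,cv.
\]
Since $cv\sim cv'$, we get $Q_{bp,d}\,cv'\equiv Q_{bq,d}\,cv'$, that is, $abpv'\equiv abqv'$. Both $a$ and $b$ are cells in these words. Two applications of Lemma~\ref{lem:basic}(ii) give $pv'\equiv qv'$. The converse implication is symmetric.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:body}}

\begin{proof}
We use induction on the total number of cells in $u$ and $u'$. If there are none, the claim is Lemma~\ref{lem:read}(i). Otherwise, by symmetry, write $u=xcv$, where $c$ is the first cell.

By Lemma~\ref{lem:clean}, $pu\equiv cv$ for some $p$. Put $y'=(pu')^\downarrow$, so that $cv\sim y'$. By Lemma~\ref{lem:read}, $y'=cv'$ begins with a cell, $\pre(y')=\pre(cv)$, and $v\sim v'$.

From $xpu\equiv u$ we get $xpu'\equiv u'$, and hence $u'\equiv xcv'$. The positions of $x$ show the same inert labels in $xcv'$ as in $u$. Since $|x|<N$ and $cv'$ is irreducible, so is $xcv'$. Thus $u'=xcv'$. The induction hypothesis for $v\sim v'$ completes the proof.
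\end{proof}

\subsection{Proof of Lemma~\ref{lem:common}}

\begin{proof}
We use induction on the number of cells. If $u=t$, then $(w,\eps)\in K(u,wt)$. Otherwise, write $u=xcv$, where $c$ is the first cell. The word $v$ has tail $t$, so $pv\equiv qwt$ for some $p,q$. Prepending a letter to both, we may assume $p\ne\eps$. Lemmas~\ref{lem:clean} and~\ref{lem:write} give $u\preceq cv\preceq apv\equiv aqwt$ for some letter $a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}

\begin{proof}
Let $wx\to^*_{S_0}v$. No rule of $S_0$ decreases the number of cells, so $x$ has at most $|v|$ cells. Hence $\tr(x)$ has at most $|v|+1$ maximal runs of inert labels. It suffices to show that a run of length at least $N$ survives in $\tr(v)$.

A step can affect a label of this run only by rewriting the window of the cell that follows the run. If no cell follows, there is no such step. Otherwise, that window occurs in the irreducible word $x$, so it is not a left-hand side of $S_0$. Other windows overlap it in at most two letters, and their rules preserve those letters. It therefore never becomes a redex.
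\end{proof}

\subsection{Proof of Proposition~\ref{prop:easy}}

\begin{proof}
Convergent prefix-erasing systems are subterm-convergent, so this case is covered by \cite{AC}. Let $S$ be monadic or suffix-erasing. Fix $u,v$, and put $m=\max(|u|,|v|)$.

Consider a word $xy$ with $x$ irreducible and $|y|\le m$. Every redex ends inside $y$. A monadic step replaces at least one letter of $y$ and writes at most one letter. A suffix-erasing step deletes a factor ending inside $y$. In both cases, the result is $x'y'$, with $x'$ a prefix of $x$ and $|y'|\le m$.

Hence, for irreducible $p$ and $q$, all steps in the normalisation of $pu$ and $qv$ have the form $w\ell z\to wrz$ with $|z|<m$. This restricted step relation is definable in the tree $\Gamma^*$ with successor functions $w\mapsto wa$. Its reflexive transitive closure is definable in monadic second-order logic, and so is the regular set of irreducible words. Thus the restriction of $K_S(u,v)$ to irreducible pairs, which determines $K_S(u,v)$, is effectively definable. The monadic second-order theory of this tree is decidable \cite{Rabin}. We can therefore decide each equality in \eqref{eq:kernel}.
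\end{proof}

\subsection{Proof of Lemma~\ref{lem:tm}}

\begin{proof}
Call a row of local states \emph{proper} if its non-idle part has one of the following forms, and all idle squares face towards that part:
\begin{enumerate}
\item one square with mode $q!$;
\item two adjacent squares that face each other, with modes $q!$ and $q?$;
\item one square with mode $q?$ that faces another square of the row.
\end{enumerate}
Such a row describes a configuration in state $q$. In form 1, the head is on the square faced by the $q!$-square, which may lie just outside the row. In the other forms, it is on the $q?$-square.

A proper row has at most one pair of neighbours that face each other. Interactions lead from form 1 to form 2, then to form 3, and then to form 1 for the next configuration. If the leftmost square of a proper row faces left, then the row has form 1 and this square has mode $q!$.

Suppose that $\mathcal M$ accepts $w$. Add an idle right-facing blank square for each square visited to the left of the input. The attacker wraps the handle in one $f$-node for each added square, with its complete history on both stacks. Each interaction is then simulated by (P1) followed by (P2). At the end, the outermost node has tops $(A,A)$, and all other nodes are idle and face left. The final rules produce $n$.

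Conversely, suppose that $M\{x\mapsto t_w\}\to^*n$. Trace the final occurrence of $n$ back to one copy of $t_w$. Along the reduction, we maintain a nonempty chain of \emph{tracked} $f$-nodes, linked by third arguments and ending in this occurrence of $\mathsf{lock}(n)$. Each tracked node has a designated stack whose top is a local state, which we call the state of the node.

The invariant is that these states form a proper row. Moreover, for some initial contents of the tape outside the input, $\mathcal M$ reaches the configuration described by this row, executing transitions only on tracked squares. Initially, we track the nodes of the chosen copy of $t_w$ and designate their first stacks.

A step whose pattern contains no tracked node preserves the invariant. It cannot discard the chain, since the chosen occurrence of $n$ survives. It cannot change a designated top, since no redex has a unary root.

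Consider next a (P1) or (P2) step. If the mover is untracked, no tracked state changes. So suppose that it is tracked.

For (P1), the mover had tops $(a,a)$. We designate its second stack, and its state remains $a$.

For (P2), the mover had tops $(a',a)$. We designate its first stack, so its state is now $a'$. If that stack was already designated, nothing changes. Otherwise, the state changes from $a$ to $a'$. If the partner is tracked, its state is $b$, because both its tops are $b$. The row then undergoes a genuine interaction.

If the partner is untracked, the mover is the leftmost tracked node and $a$ faces left. Hence $a$ has mode $q!$, the interaction is the second one, and $b$ faces right and has mode $q?$. We start tracking the partner and designate its first stack. The new row has form 3. No transition has been executed on the new square, so we may choose its initial content to be the symbol of $b$. This preserves the invariant.

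The tracked $\mathsf{lock}$ must eventually be erased. There is therefore a first step that applies a final rule whose pattern contains a tracked node. Its node with tops $(A,A)$ is tracked, since otherwise the leftmost tracked node would be idle and face left. The row thus describes a configuration in state $q_f$. Acceptance does not depend on the tape outside the input, so $\mathcal M$ accepts $w$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:depthone}}

\begin{proof}
Normalise the frame and the target. In a recipe, all unrestricted names that occur in neither can be replaced by a single such name. We may thus work with finitely many names, treated as constants.

Let $d$ bound the depths of the left-hand sides. The \emph{type} of a ground term records its symbols at positions of length at most $d$. There are finitely many types. The type of $f(t_1,\ldots,t_m)$ is determined by $f$ and the types of the $t_i$. By left-linearity, it determines which rules match at the root.

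We build a bottom-up tree automaton with $\eps$-transitions. Each state $q$ has a type and a \emph{meaning}, which is a set of irreducible terms of that type. For each subterm $t$ of the frame, there is a state $q_t$ with meaning $\{t\}$. For each type $\theta$, there is a state $q_\theta$ whose meaning is the set of all deducible irreducible terms of type $\theta$. Initially, we include the transitions that recognise each $t$ in $q_t$, and a transition $q_t\to q_\theta$ whenever $t$ is the value of a handle and has type $\theta$.

We also maintain a set of \emph{requests} $f(q_1,\ldots,q_m)$. Initially, it contains all $f(q_{\theta_1},\ldots,q_{\theta_m})$, where $f$ is a function symbol or an unrestricted name. For each request whose states all accept some term, we apply the following operations until nothing changes.
\begin{enumerate}
\item If no rule matches the type $\theta$ of the request, add the transition $f(q_1,\ldots,q_m)\to q_\theta$.
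\item Suppose that a rule matches, and that its lifted subterm is at position $i\pi$ of its left-hand side. Let $q'$ occur at position $\pi$ in some run that ends in $q_i$. If the lifting depth is one, add the request obtained by replacing the $i$-th state by $q'$. If it is zero, add the transition $q'\to q_{\theta'}$, where $\theta'$ is the type of $q'$.
\end{enumerate}
These operations are effective. They terminate, since there are finitely many possible transitions and requests.

For soundness, we maintain two properties. Every transition respects the meanings of its states. For every request, $f(t_1,\ldots,t_m)$ is deducible whenever each $t_j$ is in the meaning of $q_j$. Both hold initially, and the first operation clearly preserves them.

For the second operation, take any $t'$ in the meaning of $q'$, and put it at position $\pi$ of the term in the given run. Since transitions respect meanings, this yields a term $t_i$ in the meaning of $q_i$. Choose any terms $t_j$ in the meanings of the other states, which are nonempty. Then $f(t_1,\ldots,t_m)$ is deducible and the rule matches it. Its reduct is $f(t_1,\ldots,t',\ldots,t_m)$ or $t'$, according to the lifting depth. This proves the required property of the new request or transition.

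For completeness, we show by induction on recipes that every deducible irreducible term of type $\theta$ is accepted in $q_\theta$. Handles are covered initially. Suppose that irreducible terms $t_1,\ldots,t_m$ are accepted in the states of a request with root $f$. By the induction hypothesis, this holds for the normal forms of the arguments of a recipe.

If $f(t_1,\ldots,t_m)$ is irreducible, the first operation makes it accepted. Otherwise, it rewrites at the root. At lifting depth zero, the result is an irreducible subterm, which is accepted through the second operation. At lifting depth one, an argument is replaced by a proper subterm, and the second operation gives a request for the new arguments. We repeat this argument until the normal form is reached.

The target is therefore deducible exactly when it is accepted in the state $q_\theta$ for its type $\theta$.
\end{proof}

\end{document}
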